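# The Asymptotic Gap between Discrete Classical and Relaxed Elliptic Optimal Control Problems with Two Control Values, and Asymptotically Optimal Rounding

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a semilinear elliptic optimal control problem on a cube of dimension $d\ge2$, with two control values and no state constraints. The data may be jointly nonlinear in the state and control, and the cost may contain a quadratic term in the state gradient. The controls are elementwise constant on a periodic mesh of size $h$. The states are either exact or, for $d=2$, piecewise linear on the mesh of half-squares. We assume quadratic growth of the relaxed cost in the energy norm of the state, a nondegenerate action of the control, and an open chattering region on which the optimal probability $\bar r$ is continuous. We prove that the discrete classical and relaxed optimal costs then differ by $\frac12h^2\int_\Omega K\,e(\bar r)\,dx+o(h^2)$. Here $K$ is an explicit Kelley coefficient, and $e$ is the ground state energy of a lattice Coulomb gas, which depends only on the discretization. We show that $e$ is computable to any accuracy, and we determine its zeros and its sharp modulus of continuity. We then give a randomized rounding method. From a nearly optimal discrete relaxed control and a cutoff function for the chattering region, it attains the optimal constant in expectation, up to any fixed tolerance, in linear time. Examples are given.

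**Keywords.** Optimal control, nonlinear elliptic equations, relaxed controls, finite elements, integrality gap, rounding, lattice Coulomb gas.

## 1 Introduction

A nonconvex optimal control problem is usually solved in two stages. One computes an optimal relaxed control on a mesh, and then converts it into a classical control that can be implemented. Chryssoverghi, Coletsos, Geiser and Kokkinis [7] analyzed the first stage for elliptic problems that are jointly nonlinear in the state and control and whose cost involves the state gradient. We determine here the least possible price of the second stage when the mesh is kept fixed. Let $c_W^h$ and $c_R^h$ be the optimal costs over elementwise constant classical and relaxed controls. Our main result, Theorem 5.2, is

(1.1) $\quad\displaystyle\lim_{h\to0}\frac{c_W^h-c_R^h}{h^2}=\frac12\int_\Omega K(x)\,e(\bar r(x))\,dx.$

It is proved for two control values, on a cube, without state constraints, under Assumptions 2.1-2, and for the two periodic discretizations of Section 3. One of these is the finite element scheme of the examples in [7]. The control problem enters (1.1) only through the optimal probability $\bar r$ and an explicit coefficient $K$. The discretization enters only through the function $e$, the least electrostatic energy per unit volume of a two-valued charge on the mesh against a uniform background. For the finite element scheme, $e$ vanishes exactly at the multiples of $1/6$, and has a logarithmic cusp at each of them. We construct $e$ in Section 3 and prove the lower bound in Section 4. The upper bound is obtained in Section 5 from a rounding method. In Section 6 we apply the result to the first example of [7].

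The standard method for the second stage is sum-up rounding; see [14] for ordinary differential equations, [10] for evolution equations and [12] for elliptic equations. These works prove convergence, and upper bounds for the error. To our knowledge, the leading term of the gap has not been identified for an elliptic control problem, and no rounding method has been shown to attain it. Several of our tools have earlier sources. The comparison of Dirichlet and Neumann energies by screening comes from the theory of Coulomb systems [1], [3], [15]. Lattice Coulomb gases with a background appear in the physics of Josephson arrays [19], where the continuity of the ground state energy was studied in [20], and electrostatic energies are used for halftoning in [17]. The random exchange in Lemma 3.1 is that of [8], [18]. The Fourier argument in Theorem 3.2 is in the manner of [4]. The coefficient $K$ is the analogue of the one in Kelley's condition [11], and we obtain it by a transformation of Goh's type [9].

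## 2 The continuous optimal control problem

Let $\Omega:=(0,1)^d$, $d\ge2$, with boundary $\Gamma$, and let $V:=H_0^1(\Omega)$ with norm $\|\nabla v\|$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2$. The control values are $0$ and $1$, so a Young measure is determined by the probability of the value $1$. The set $R$ of *relaxed controls* therefore consists of the measurable functions $r:\Omega\to[0,1]$, and the *classical controls* are those with values in $\{0,1\}$. Set

$$f(y,r):=f_0(x,y)+rf_1(x,y),\qquad g(y,r):=g_0(x,y)+rg_1(x,y).$$

Any dependence on a two-valued control has this form. The state $y=y_r\in V$ and the cost are defined by

(2.1) $\quad(\nabla y,\nabla v)+(f(y,r),v)=0,\quad\forall v\in V,$

(2.2) $\quad G(r):=\displaystyle\int_\Omega\Big\{\frac\nu2|\nabla y-\nabla y_d|^2+g(y,r)\Big\}dx.$

**Assumptions 2.1** We have $\nu\ge0$, $y_d\in W^{2,\infty}(\Omega)$ and $f_1,g_1\in C^3(\bar\Omega\times\mathbb R)$. The functions $f_0,g_0$ are measurable in $x$ and of class $C^3$ in $y$, and they are bounded on bounded sets together with these derivatives. Moreover, $f_y(y,r)\ge0$ for $r=0,1$.

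The states are then uniformly bounded, and by odd reflection they are bounded in $W^{2,\gamma}(\Omega)$ for every $\gamma<\infty$. There is an optimal control $\bar r\in R$ (see [7]), with state $\bar y$ and cost $c_R$. Its adjoint $\bar z\in V\cap W^{2,\gamma}(\Omega)$ solves

(2.3) $\quad(\nabla\bar z,\nabla v)+(f_y(\bar y,\bar r)\bar z,v)=\nu(\nabla\bar y-\nabla y_d,\nabla v)+(g_y(\bar y,\bar r),v),\quad\forall v\in V.$

Define the *switching function* $\sigma$ and the coefficients $b,s,K$ by

(2.4) $\quad\sigma:=g_1(\cdot,\bar y)-\bar zb,\qquad b:=f_1(\cdot,\bar y),\qquad s:=g_{1y}(\cdot,\bar y)-\bar zf_{1y}(\cdot,\bar y),$

(2.5) $\quad K:=\nu b^2-2bs.$

The minimum principle states that $\bar r=0$ a.e. where $\sigma>0$, and $\bar r=1$ a.e. where $\sigma<0$.

**Assumptions 2.2**

(i) For some $c>0$, $\;G(r)\ge c_R+c\|\nabla(y_r-\bar y)\|^2$ for every $r\in R$.

(ii) The function $b$ has no zero in $\Omega$, and $\kappa:=s/b$ extends to a function in $C^1(\bar\Omega)$.

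(iii) There is an open set $S\subset\Omega$, the *chattering region*, on which $\bar r$ is continuous with values in $(0,1)$, and $\bar r\in\{0,1\}$ a.e. outside $S$.

Condition (ii) holds whenever $b$ has no zero in $\bar\Omega$. We have $\sigma=0$ on $S$, and we write $k:=\nu-2\kappa$, so that $K=kb^2$. Condition (iii) is often automatic, as the nondegeneracy argument for the obstacle problem [5] shows.

**Proposition 2.1** Under Assumptions 2.1, suppose that $f_0$ and $g_0$ and their first derivatives in $y$ are continuous, that $y_d\in C^2(\Omega)$, and that $K>0$ in $\Omega$. Then (iii) holds, after changing $\bar r$ on a null set.

**Proof.** Apply $\Delta$ to $\sigma$ and use (2.1) and (2.3). The coefficient of $\bar r$ is $-K$, and the other terms are continuous. Thus $\Delta\sigma=K(r_s-\bar r)$ with $r_s$ continuous in $\Omega$.

A function in $W^{2,\gamma}$, $\gamma>d$, is twice differentiable a.e., and its derivatives vanish a.e. on its zero set. Hence, at almost every $x_0$ with $0<\bar r(x_0)<1$, we have $\sigma(x)=o(|x-x_0|^2)$ and $0<r_s(x_0)<1$. Near $x_0$, it follows that $\Delta|\sigma|\ge c>0$ on $\{\sigma\ne0\}$.

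Suppose that $\sigma(x_1)\neq0$, with $\rho:=|x_1-x_0|$ small. The maximum principle for $|\sigma|-c|x-x_1|^2/(2d)$ gives $\sup_{B_\rho(x_1)}|\sigma|\ge c\rho^2/(2d)$, a contradiction. So $\sigma=0$, and hence $\bar r=r_s$ a.e., near $x_0$. Take for $S$ the interior of $\{\sigma=0,\ 0<r_s<1\}$. ∎

## 3 Discretizations and the lattice energy

Fix a $\mathbb Z^d$-periodic partition of $\mathbb R^d$ into convex polytopes (elements), such that each unit lattice cube is a finite union of elements. Scaling it by $h=1/n$ gives a mesh of $\Omega$. Let $R^h$ and $W^h$ be the sets of elementwise constant relaxed and classical controls. We consider two state spaces.

**Case (a).** The partition is arbitrary, $d\ge2$, and $V^h:=V$ (exact states).

**Case (b).** Here $d=2$, the elements are the half-squares with diagonals parallel to $(1,1)$, and $V^h\subset V$ consists of the continuous elementwise linear functions.

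For every $r\in R$, let $y_r^h\in V^h$ solve (2.1) for all $v\in V^h$, and let $G^h(r)$ be given by (2.2) with this state. Set

(3.1) $\quad c_R^h:=\min_{R^h}G^h,\qquad c_W^h:=\min_{W^h}G^h.$

We denote by $\Pi$ the elementwise mean. The operator $I$ is the identity in Case (a) and nodal interpolation in Case (b). The functions $\lambda_i$ are the nodal functions of the lattice points, multilinear in Case (a) and elementwise linear in Case (b).

In the rest of this section we work on the unscaled partition. For an integer $L\ge2$ let $Q_L:=(0,L)^d$. Let $X_L$ be $H^1(Q_L)$ in Case (a), and its elementwise linear subspace in Case (b). Let $X_L^0$ consist of the functions in $X_L$ that vanish on $\partial Q_L$. Define the Hilbert seminorms

$$\|q\|_-:=\sup_{v\in X_L^0,\ \|\nabla v\|\le1}(q,v),\qquad\|q\|_+:=\sup_{v\in X_L,\ \|\nabla v\|\le1}(q,v),$$

the second for $q$ of mean zero. Each equals $\|\nabla\phi\|$, where the *potential* $\phi$ solves $(\nabla\phi,\nabla v)=(q,v)$ in the corresponding space.

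A value in $(0,1)$ is called *fractional*. A *pattern of density* $p$ is an elementwise constant function $r:Q_L\to[0,1]$ with mean $p$ that is fractional on at most one element. For $p\in[0,1]$ set

(3.2) $\quad e_L^-(p):=L^{-d}\min_w\|w-p\|_-^2,\qquad e_L^+(p):=L^{-d}\min_r\|r-p\|_+^2,$

where $w$ runs over the elementwise constant functions with values in $\{0,1\}$, and $r$ over the patterns of density $p$. Both minima are over finite sets. We also write $m(r)$ for the mean of $r(1-r)$, and

$$\omega(t):=t(1+|\log t|)\ \text{ if }d=2,\qquad\omega(t):=t\ \text{ if }d\ge3,\qquad\varepsilon_L:=L^{-1/(d+3)}\log L.$$

Constants in this section depend only on the partition.

**Lemma 3.1** Let $r:Q_L\to[0,1]$ be elementwise constant. In $O(L^d)$ operations one can generate a random pattern $r'$ with the same mean as $r$, and a random $\{0,1\}$-valued elementwise constant $w$, such that $\mathbb Er'=\mathbb Ew=r$ and

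(3.3) $\quad\mathbb E\|r'-r\|_+^2\le CL^d\omega(m(r)),\qquad\mathbb E\|w-r\|_-^2\le CL^d\omega(m(r))+C\log L.$

Moreover, $\|w-r\|_-^2\le CL^d$ for every outcome. These bounds hold for the seminorms of Case (a), which dominate those of Case (b).

**Proof.** Repeated halving gives nested partitions of $Q_L$, indexed by $j=0,\dots,\lceil\log_2L\rceil$, into boxes with integer sides in $[2^{j-1},2^j]$. The first consists of the unit cubes and the last is $\{Q_L\}$.

Treat the levels in increasing order. As long as a box of level $j$ contains two fractional elements, transfer mass between them until one of the two values reaches $0$ or $1$. Choose the direction at random, so that the expected transfer is zero. The final result is $r'$. Rounding its last fractional element at random, again without bias, gives $w$.

Let $q_j$ be the change made at level $j$. The $q_j$ are martingale differences. In each box of level $j$, the function $q_j$ has mean zero and is supported on a bounded number of elements. Hence

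(3.4) $\quad\|q_j\|^2\le C2^{-dj}L^d,\qquad\sum_j\mathbb E\|q_j\|^2=\mathbb E\|r'\|^2-\|r\|^2\le m(r)L^d.$

If $E$ is an element in a box $B$ of level $j$, the means of $v$ over $E$ and $B$ satisfy

$$|v_E-v_B|^2\le Cc_j\|\nabla v\|_{L^2(B)}^2,$$

with $c_j=1$ if $d\ge3$ and $c_j=1+j$ if $d=2$. For $d\ge3$ this is the Sobolev–Poincaré inequality. For $d=2$, use $\|v-v_B\|_{L^\gamma(B)}\le C\sqrt\gamma\,|B|^{1/\gamma}\|\nabla v\|_{L^2(B)}$ with $\gamma=2+j$.

It follows that $\|q_j\|_+^2\le Cc_j\|q_j\|^2$. By orthogonality, $\mathbb E\|r'-r\|_+^2\le C\sum_jc_j\mathbb E\|q_j\|^2$. Split this sum where $2^{-dj}$ falls below $m(r)$, and use (3.4). This gives the first bound in (3.3). The second follows from $\|1_E\|_-^2\le C\log L$. The last assertion follows from the triangle inequality, since $\sum_j(c_j2^{-dj})^{1/2}<\infty$. ∎

Since the rounding is unbiased, every elementwise constant $r:Q_L\to[0,1]$ satisfies

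(3.5) $\quad e_L^-(p)\le L^{-d}\|r-p\|_-^2+C\omega(m(r))+CL^{-d}\log L,$

(3.6) $\quad e_L^+(p)\le L^{-d}\|r-p\|_+^2+C\omega(m(r)),\quad$ if $r$ has mean $p$.

Taking $r=p$ shows that $e_L^\pm\le C$ and $e_L^+(p)\le C\omega(p(1-p))$.

**Theorem 3.1** The limit $e(p):=\lim_{L\to\infty}e_L^-(p)$ exists, and for all $p\in[0,1]$ and $L\ge2$

(3.7) $\quad0\le e(p)-e_L^-(p)\le C\varepsilon_L,\qquad|e_L^+(p)-e(p)|\le C\varepsilon_L.$

If $\phi$ is the potential of $r-p$ for a pattern $r$ that is optimal for $e_L^+(p)$, then the mean $a$ of $\nabla\phi$ satisfies $|a|^2\le C\varepsilon_L$.

**Proof.** Test functions supported in disjoint subcubes give $e_M^-\ge(\lfloor M/L\rfloor L/M)^de_L^-$. So the limit exists and equals $\sup_Le_L^-$. Next, tile $Q_M$, with $M$ a multiple of $L$, by an optimal pattern for $e_L^+(p)$. The result satisfies $\|r-p\|_-^2\le M^de_L^+(p)$ and $m(r)\le CL^{-d}$. By (3.5), with $M\to\infty$,

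$$e(p)\le e_L^+(p)+C\omega(L^{-d}).$$

Thus (3.7) will follow from

(3.8) $\quad e_L^+(p)\le e_L^-(p)+C\varepsilon_L.$

We may suppose that $L$ is large. Set $t:=C_0L^{-1/(d+3)}$, with $C_0\geq1$ to be chosen. If $\min(p,1-p)\le t$, then $e_L^+(p)\le C\omega(t)$ and we are done.

Otherwise let $w$ be optimal for $e_L^-(p)$, let $q:=w-p$, and let $\phi\in X_L^0$ be its potential, so that $\|\nabla\phi\|^2=L^de_L^-(p)\le CL^d$. Take a smooth function $0\le\chi\le1$ that vanishes on $\partial Q_L$, equals $1$ at distance at least $tL$ from it, and satisfies $|D^j\chi|\le C(tL)^{-j}$ for $j=1,2$. Testing with $I(\chi v)$ gives, for $v\in X_L$,

(3.9) $\quad(\chi q,v)=(\chi\nabla\phi,\nabla v)+(\nabla\chi\cdot\nabla\phi,v)+\mathcal E(v),$

where the interpolation error $\mathcal E$ satisfies

$$|\mathcal E(v)|\le CL^{d/2}\big\{(tL)^{-1}\|\nabla v\|+(tL)^{-2}\|v\|\big\}.$$

Divide $Q_L$ into boxes with integer sides comparable to $t^2L$, and let $\theta$ be the boxwise mean of $\nabla\chi\cdot\nabla\phi$. Since $\|\nabla\chi\cdot\nabla\phi\|\le CL^{d/2}/(tL)$, the Cauchy–Schwarz and Poincaré inequalities give

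$$|\theta|\le Ct^{-d-1}L^{-1},\qquad|(\nabla\chi\cdot\nabla\phi-\theta,v)|\le CtL^{d/2}\|\nabla v\|.$$

Set $\theta_0:=L^{-d}\mathcal E(1)$, so that $|\theta_0|\le C(tL)^{-2}$, and let $q':=\Pi(\chi q)-\theta-\theta_0$. By (3.9), $q'$ has mean zero. For $v$ of mean zero we have $\|v\|\le CL\|\nabla v\|$. Also, $\Pi(\chi q)-\chi q$ is $O((tL)^{-1})$ and has mean zero on each element. Since $t^3L\ge1$, we obtain

$$\|q'\|_+\le\|\nabla\phi\|+CtL^{d/2}.$$

Choose $C_0$ so large that $|\theta|+|\theta_0|\le t^2$, and put $r:=p+(1-t)q'$. The function $p+\Pi(\chi q)$ takes values in $[0,1]$, so $p+(1-t)\Pi(\chi q)$ takes values in $[t^2,1-t^2]$. Hence $0\le r\le1$. Outside a boundary layer of relative volume $Ct$ we have $|r-w|\le2t$, so $m(r)\le Ct$. Now (3.6) gives (3.8).

Finally, let $r,\phi,a$ be as in the last assertion. For $v\in X_L^0$ we have $(r-p,v)=(\nabla\phi-a,\nabla v)$, and therefore $L^{-d}\|r-p\|_-^2\le e_L^+(p)-|a|^2$. By (3.5) and (3.8), $|a|^2\le C\varepsilon_L$. ∎

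Let $Z:=\{0,1\}$ in Case (a), and $Z:=\{0,\frac16,\frac26,\dots,1\}$ in Case (b).

**Theorem 3.2** We have $e(p)=e(1-p)$ and $|e(p)-e(p')|\le C\omega(|p-p'|)$. Moreover,

(3.10) $\quad c\,\omega(\operatorname{dist}(p,Z))\le e(p)\le C\,\omega(\operatorname{dist}(p,Z)).$

In Case (b), $e(p)\ge\operatorname{dist}(p,Z)^2/8$ and $e(1/4)=1/1152$.

**Proof.** The symmetry is clear. For $p<p'$, let $r$ be an optimal pattern of density $p$, and set $t:=(p'-p)/(1-p)$ and $r':=(1-t)r+t$. Then

$$r'-p'=(1-t)(r-p),\qquad m(r')\le m(r)+p'-p.$$

By (3.6), with $L\to\infty$, we get $e(p')\le e(p)+C\omega(p'-p)$. Symmetry gives the opposite inequality.

Clearly $e(0)=e(1)=0$. In Case (b), the translations $(i_1,i_2)$ with $i_1+i_2\in3\mathbb Z$ divide the triangles into six classes, and each node belongs to exactly one triangle of each class. The indicator $w$ of $j$ classes satisfies $(w-j/6,\lambda_i)=0$ at every node. Hence $e=0$ on $Z$, and the upper bound in (3.10) follows.

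In Case (a), testing with one bubble function per element gives $e(p)\ge c\operatorname{dist}(p,Z)^2$. In Case (b), the load $(w-p,\lambda_i)$ at an interior node lies in $\frac16\mathbb Z-p$, and the stiffness matrix is the five-point matrix, whose eigenvalues are below $8$. So the same bound holds with $c=1/8$.

For $p=1/4$, take the translates of the triangle with vertices $(0,0),(1,0),(1,1)$ by the vectors with $i_1+i_2$ even. The loads form the checkerboard $\pm1/12$, which has a periodic potential $\pm1/96$ with mean energy $1/1152$. This bounds $e_L^-(1/4)$ from above and equals the lower bound.

It remains to prove the lower bound in (3.10) for $p=p_0+t$, with $p_0\in Z$ and $|t|$ small. In Case (a) we may take $p_0=0$. Let $r$ be an optimal pattern, extend $r-p$ by zero, and put $n_i:=(r-p,\lambda_i)$ for $i\in\mathbb Z^d$. Then $\sum_in_i=0$, and testing with sums $\sum_iv_i\lambda_i$ gives

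(3.11) $\quad\displaystyle\int_{[-\pi,\pi]^d}|\hat n(\xi)|^2|\xi|^{-2}d\xi\le CL^de_L^+(p).$

Call a node *regular* if it is interior and $\lambda_i$ vanishes on the fractional element. At such a node $n_i=a_i-t$, where $a_i:=(r-p_0,\lambda_i)$. Summing over the regular nodes gives $\sum a_i=tL^d+O(L^{d-1})$.

There is $c_0>0$ such that any sum of these $a_i$ is either zero or at least $c_0$ in modulus. Indeed, each $a_i$ is zero or at least $c_0$ in Case (a), and is a multiple of $1/6$ in Case (b). Thus every set $J$ of regular nodes with $|t|\,\#J\le c_0/2$ satisfies

(3.12) $\quad\big(\sum_Jn_i\big)^2\ge\frac{c_0}4\big|\sum_Ja_i\big|.$

Single nodes give $\sum n_i^2\ge c|t|L^d-O(L^{d-1})$. With (3.11), this settles the case $d\ge3$.

For $d=2$, let $N_\rho(x):=\sum_{|i-x|<\rho}n_i$, where $\rho=1,2,4,\dots$ and $\rho\le c|t|^{-1/2}$. Integrating (3.12) over the centers of the discs that contain only regular nodes, we obtain

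$$\rho^{-2}\|N_\rho\|^2\ge c|t|L^2-O_\rho(L).$$

The squared Fourier transform of the indicator of a disc of radius $\rho$ is at most $C\min(\rho^4,\rho|\xi|^{-3})$. Also,

$$\sum_\rho\min(\rho^2,\rho^{-1}|\xi|^{-3})\le C\min(|\xi|^{-2},|\xi|^{-3}).$$

By Plancherel's theorem and the periodicity of $\hat n$, the sum $\sum_\rho\rho^{-2}\|N_\rho\|^2$ is bounded by a constant times the left side of (3.11). There are at least $c\log(1/|t|)$ radii. Dividing by $L^2$ and letting $L\to\infty$ completes the proof. ∎

## 4 Behavior of the discrete problems in the limit

Assumptions 2.1-2 are in force in Sections 4 and 5, and $h$ is small. For a linear functional $\ell$, let $\|\ell\|_h:=\sup\{\ell(v):v\in V^h,\ \|\nabla v\|\le1\}$. Functions are regarded as functionals through $(\cdot,\cdot)$.

We use three standard facts. First, uniformly in $r\in R$,

(4.1) $\quad\|y_r^h-y_r\|+h\|\nabla(y_r^h-y_r)\|+h\|y_r^h-y_r\|_\infty+|G^h(r)-G(r)|\le Ch^2.$

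The state estimates are the usual ones on a convex polygon [2], [6]; for $f$ of arbitrary growth one truncates $f$ and uses the inverse inequality. The estimate for $G^h$ follows by integrating $(\nabla(y_r-y_d),\nabla(y_r^h-y_r))$ by parts.

Second, for fixed $\varphi\in C^1(\bar\Omega)$ and uniformly in $v\in V^h$,

(4.2) $\quad\|\varphi v-I(\varphi v)\|+h\|\nabla(\varphi v-I(\varphi v))\|=o(h)\|\nabla v\|.$

Indeed, the left side is at most $Ch\|\varphi\|_{C^1}\|\nabla v\|$, and it is $O(h^2)\|\nabla v\|$ for $\varphi\in C^2(\bar\Omega)$.

Third, suppose that $q$ has mean zero on each set of a partition into convex sets of diameter $O(h)$. Then Poincaré's inequality gives

(4.3) $\quad\|bq\|_h\le Ch\|q\|.$

Let $\bar y^h:=y_{\bar r}^h$. Let $\bar z^h\in V^h$ solve (2.3) in $V^h$ with $\bar y^h$ in place of $\bar y$, and put $\sigma^h:=g_1(\cdot,\bar y^h)-\bar z^hf_1(\cdot,\bar y^h)$.

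**Lemma 4.1** We have $\|\bar z^h-\bar z\|+\|\sigma^h-\sigma\|\le Ch^2$, and $\bar z^h\to\bar z$ uniformly. If the functions $q^h$ are elementwise constant, supported in $S$, and converge weakly to zero in $L^2$, then

(4.4) $\quad(\sigma^h,q^h)=o(h^2).$

**Proof.** In Case (a), $\sigma^h=\sigma$ and there is nothing to prove. In Case (b), let $\mathcal R$ be the Ritz projection. Subtracting the continuous from the discrete equations, first for the state and then for the adjoint, we find that $\bar y^h-\mathcal R\bar y$ and $\bar z^h-\mathcal R\bar z$ are $O(h^2)$ in $V$. This gives the first assertions, and also

$$\sigma^h-\sigma=s(\bar y^h-\bar y)-b(\bar z^h-\bar z)+o(h^2)\quad\text{in }L^2.$$

Since $\sigma=0$ on $S$, it suffices to show that $h^{-2}\Pi(\sigma^h-\sigma)$ is relatively compact in $L^2$. By the above, and since $s$ and $b$ are continuous, it is enough to show this for $h^{-2}\Pi(\mathcal Rv-v)$, where $v\in H^2\cap V$. These operators are uniformly bounded from $H^2\cap V$ to $L^2$, so we may take $v$ to be a sine polynomial.

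At an interior node $x_i$, both $(\nabla Iv,\nabla\lambda_i)$ and $(\nabla v,\nabla\lambda_i)$ equal $-h^2\Delta v(x_i)+O(h^4)$. Hence $\mathcal Rv-Iv=O(h^2)$ in $V$, as in [13], and $h^{-2}(\mathcal Rv-Iv)$ is relatively compact in $L^2$. Finally,

$$h^{-2}\Pi(Iv-v)=\tfrac1{24}\textstyle\sum_\tau\tau^TD^2v\,\tau+O(h),$$

where $\tau$ runs over $(1,0),(0,1),(1,1)$. This expression is the same for both types of triangle, so it converges uniformly. ∎

Write $\bar f_y:=f_y(\bar y,\bar r)$, $\bar H_{yy}:=g_{yy}(\bar y,\bar r)-\bar zf_{yy}(\bar y,\bar r)$, and $A(u,v):=(\nabla u,\nabla v)+(\bar f_yu,v)$. Define $T^h\ell\in V^h$ by $A(T^h\ell,v)=-\ell(v)$ for all $v\in V^h$, and define $T:V^*\to V$ in the same way. We introduce the bounded quadratic form

(4.5) $\quad\mathcal Q(\zeta):=\displaystyle\int_\Omega\big\{k|\nabla\zeta|^2-2\zeta\nabla\kappa\cdot\nabla\zeta+(\bar H_{yy}-2\kappa\bar f_y)\zeta^2\big\}dx,\quad\zeta\in V.$

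**Lemma 4.2** Fix $M$. For $r\in R$ put $\delta:=r-\bar r$ and $\zeta^h:=T^h(b\delta/h)$. Uniformly over the controls with $\|b\delta\|_h\le Mh$, we have $h^{-1}(y_r^h-\bar y^h)-\zeta^h\to0$ in $V$, and

(4.6) $\quad G^h(r)=G^h(\bar r)+(\sigma^h,\delta)+\frac12h^2\mathcal Q(\zeta^h)+o(h^2).$

Along any sequence of such controls, $\delta\to0$ weakly star in $L^\infty$. Conversely, $G^h(r)\le c_R+Mh^2$ implies $\|b\delta\|_h\le M'h$, where $M'$ is independent of $r$ and $h$.

**Proof.** Let $\eta:=y_r^h-\bar y^h$. By (4.1), for $v\in V^h$,

(4.7) $\quad(\nabla\eta,\nabla v)+(f(y_r^h,r)-f(\bar y^h,r),v)=-(b\delta,v)+O(h^2)\|v\|.$

By monotonicity and the uniform bound on the states, each of $\|\nabla\eta\|$ and $\|b\delta\|_h$ is at most a constant times the other, plus $Ch^2$. The last assertion now follows from (4.1) and Assumption 2.2(i).

Consider any sequence with $\|b\delta\|_h\le Mh$ and $h\to0$. Then $b\delta\to0$ in distributions, so $\delta\to0$ weakly star. The functions $\eta/h$ are bounded in $V$, hence relatively compact in $L^2$. Also $y_r^h\to\bar y$ uniformly, by (4.1) and the $W^{2,\gamma}$ bound.

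The difference of the values of $f$ in (4.7) is $(\bar f_y+\delta f_{1y}(\cdot,\bar y)+o(1))\eta$, with $o(1)$ in $L^\infty$. Since $\delta f_{1y}\eta/h$ tends to zero weakly in $L^2$, it tends to zero in $V^*$. Thus $\eta/h-\zeta^h\to0$ in $V$.

Subtract from $G^h$ the state equation tested with $\bar z^h$, and expand in $y$ at $\bar y^h$. The discrete adjoint equation cancels the terms that are linear in $\eta$ and free of $\delta$. We obtain

$$G^h(r)-G^h(\bar r)=(\sigma^h,\delta)+\tfrac\nu2\|\nabla\eta\|^2+\tfrac12(\bar H_{yy}\eta,\eta)+(s\delta,\eta)+o(h^2).$$

The term containing $\delta\eta^2$ is $o(h^2)$ here, because $(\eta/h)^2$ is relatively compact in $L^1$ and $\delta\to0$ weakly star. Finally, by (4.2),

$$(s\delta,\eta)=(b\delta,I(\kappa\eta))+o(h^2)=-h^2A(\zeta^h,\kappa\zeta^h)+o(h^2).$$

This gives (4.6). ∎

Let $r\in R^h$ satisfy $\|b(r-\bar r)\|_h\le Mh$, and let $w\in W^h$ be obtained from $r$ by Lemma 3.1, with $L=n$ and after scaling. Then $\|w-r\|_{V^*}\le Ch$ for every outcome, so (4.6) applies to $w$. Since $\mathbb Ew=r$, the terms that are linear in $w-r$ have mean zero, and

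(4.8) $\quad\mathbb EG^h(w)\le G^h(r)+Ch^2\omega(m(r))+o(h^2),$

with $C$ independent of $M$.

**Lemma 4.3** We have $k>0$ on $S$, and $c_R^h\le c_W^h\le c_R+Ch^2$.

**Proof.** For $\zeta\in C_c^\infty(S)$ and small $h$, the function $r:=\bar r+h(\Delta\zeta-\bar f_y\zeta)/b$ belongs to $R$. Lemma 4.2 with exact states and Assumption 2.2(i) give $\mathcal Q(\zeta)\ge2c\|\nabla\zeta\|^2$. Taking $\zeta=N^{-1}\psi\sin Nx_1$ and letting $N\to\infty$, we obtain $k\ge2c$ on $S$.

By (4.1), (4.3), (4.6), (4.8) and Lemma 4.1, the second assertion follows if $(\sigma,\Pi\bar r-\bar r)\le Ch^2$.

The field $\bar r\nabla\sigma=1_{\{\sigma<0\}}\nabla\sigma$ has bounded variation (compare [16]). To see this, let $\beta$ be a smooth monotone approximation of the indicator of $(-\infty,0)$. The divergence theorem bounds $\int|\beta'(\sigma)||\nabla\sigma|^2$ by $C\|\sigma\|_{H^2}$, so $\beta(\sigma)\nabla\sigma$ is bounded in $W^{1,1}$.

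Approximating $\sigma$ by an affine function on each element, we get

$$|(\sigma,\Pi\bar r-\bar r)|\le Ch^2+Ch\|(\bar r-\Pi\bar r)\Pi\nabla\sigma\|_{L^1}.$$

The function in the last norm is $(1-\Pi)(\bar r\nabla\sigma)+(1-\Pi)\big(\bar r(\Pi\nabla\sigma-\nabla\sigma)\big)$. Both terms are $O(h)$ in $L^1$. ∎

We say that a sequence $\zeta^h$ in $V$ *has the limit* $(\zeta,\mu)$ if $\zeta^h\to\zeta$ weakly and $|\nabla(\zeta^h-\zeta)|^2dx\to\mu$ weakly as measures on $\bar\Omega$. Every bounded sequence has such a subsequence, and then

(4.9) $\quad\mathcal Q(\zeta^h)\to\mathcal Q(\zeta)+\int k\,d\mu.$

**Lemma 4.4** Let $q^h$ be bounded in $L^\infty$, and let $\zeta^h:=T^h(q^h/h)$ have the limit $(T\ell,\mu)$. For $\varphi\in C^1(\bar\Omega)$, the sequence $T^h(\varphi q^h/h)$ has the limit $(T(\varphi\ell),\varphi^2\mu)$.

**Proof.** By (4.2), uniformly for $v$ in the unit ball of $V^h$,

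$$-(\varphi q^h/h,v)=A(\zeta^h,\varphi v)+o(1)=A(\varphi\zeta^h,v)+(\nabla\zeta^h\cdot\nabla\varphi,v)-(\zeta^h\nabla\varphi,\nabla v)+o(1).$$

The first equality identifies the weak limit. The last two terms define functionals that converge in $V^*$, and $\varphi\zeta^h-I(\varphi\zeta^h)\to0$ in $V$. Hence $T^h(\varphi q^h/h)-\varphi\zeta^h$ converges strongly, which identifies the measure. ∎

**Theorem 4.1** Let $r^h\in R^h$ be a sequence such that $\zeta^h:=T^h(b(r^h-\bar r)/h)$ has the limit $(\zeta,\mu)$.

(i) We have $\liminf h^{-2}(G^h(r^h)-c_R^h)\ge\frac12\int_Sk\,d\mu$.

(ii) If $r^h\in W^h$, then $\mu\ge b^2e(\bar r)\,dx$.

**Proof.** (i) We build a relaxed competitor that removes the oscillations in $S$ and almost preserves $\zeta$. Write $\zeta=T\ell$. Take $\chi\in C_c^\infty(S)$ with $0\le\chi\le1$, take $\theta\in C^\infty(\bar\Omega)$, and put

$$F^h:=(1-\chi)r^h+\chi(\bar r+h\theta/b),\qquad\tilde r^h:=\Pi F^h.$$

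For small $h$ we have $\tilde r^h\in R^h$. Since $\|F^h-\Pi F^h\|\to0$, (4.3) gives

$$b(\tilde r^h-\bar r)=(1-\chi)b(r^h-\bar r)+h\chi\theta+o(h)\quad\text{in }\|\cdot\|_h.$$

By Lemma 4.4, the sequence $T^h(b(\tilde r^h-\bar r)/h)$ has the limit $(\tilde\zeta,(1-\chi)^2\mu)$, where $\tilde\zeta:=\zeta+T(\chi(\theta-\ell))$. Moreover, (4.4) applies to $\tilde r^h-r^h$. By (4.6) and (4.9),

$$h^{-2}\big(G^h(r^h)-G^h(\tilde r^h)\big)\to\tfrac12\big(\mathcal Q(\zeta)-\mathcal Q(\tilde\zeta)\big)+\tfrac12\int k(2\chi-\chi^2)\,d\mu.$$

Use $G^h(\tilde r^h)\ge c_R^h$, let $\theta\to\ell$ in $V^*$, and then let $\chi\uparrow1_S$.

(ii) Fix $L$, and consider the cubes $B=h(Q_L+Li)$, $i\in\mathbb Z^d$, that lie in $\Omega$. A subscript $B$ denotes the mean over $B$. By scaling, the dual norm of $(r^h-\bar r_B)/h$ over the functions of $V^h$ supported in $\bar B$ is at least $(|B|e_L^-(\bar r_B))^{1/2}$.

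Insert these test functions into the equation for $\zeta^h$. Their gradients are orthogonal to constants, so Poincaré's inequality gives

$$|b_B|\big(|B|e_L^-(\bar r_B)\big)^{1/2}\le\|\nabla(\zeta^h-\zeta)\|_{L^2(B)}+\epsilon_B,$$

$$\epsilon_B:=\|\nabla\zeta-(\nabla\zeta)_B\|_{L^2(B)}+CL\big\||b-b_B|+|\bar r-\bar r_B|+h|\zeta^h|\big\|_{L^2(B)}.$$

We have $\sum_B\epsilon_B^2\to0$, and $e_L^-$ is continuous. Squaring and summing against a nonnegative continuous weight gives $\mu\ge b^2e_L^-(\bar r)\,dx$. Now let $L\to\infty$. ∎

## 5 A discrete rounding method and the exact limit of the gap

Define the averaging operator

$$Pv:=\sum_i\frac{(v,\lambda_i)}{(1,\lambda_i)}\lambda_i,$$

where the sum is over the lattice nodes in $\bar\Omega$. It is symmetric, preserves the bounds $0\le v\le1$, and converges strongly to the identity in $L^2$. The identity $((1-P)v,v)=\sum_i\int\lambda_i\,|v-Pv(x_i)|^2dx$ and local Poincaré and inverse inequalities give

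(5.1) $\quad|((1-P)u,v)|\le Ch^2\|\nabla u\|\|\nabla v\|,\qquad\|v-Pv\|\le Ch\|\nabla v\|,$

$\qquad\ \ \|\nabla Pv\|\le C\min(\|\nabla v\|,h^{-1}\|v\|).$

Choose an integer $L\ge2$ and a function $\chi\in C_c^\infty(S)$ with $0\le\chi\le1$. Let $D$ be the interior of $\{\chi=1\}$. The method starts from a control $r^h\in R^h$.

**Algorithm**

*Step 1.* (Smoothing) Set $r_1:=\Pi[(1-\chi)r^h+\chi Pr^h]$.

*Step 2.* (Patterns) On each cube $B=h(Q_L+Li)$ contained in $D$, compute the mean $p_B$ of $r_1$, and replace $r_1$ by a scaled pattern that is optimal for $e_L^+(p_B)$. Call the result $r_2$.

*Step 3.* (Rounding) Apply Lemma 3.1 to $r_2$ on all of $\Omega$, obtaining $w^h\in W^h$.

Step 2 is a search over $2^{O(L^d)}$ patterns for each cube, whose quadratic energies do not depend on $h$. For fixed $L$, the Algorithm therefore takes $O(h^{-d})$ operations.

**Theorem 5.1** If $G^h(r^h)=c_R^h+o(h^2)$, then

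(5.2) $\quad\displaystyle\limsup_{h\to0}\frac{\mathbb EG^h(w^h)-c_R^h}{h^2}\le\frac12\int_\Omega Ke(\bar r)\,dx+C\varepsilon_L^{1/2}+C\omega(|S\setminus D|),$

where $C$ is independent of $L$ and $\chi$.

**Proof.** Put $\delta:=r^h-\bar r$. By Lemmas 4.2 and 4.3, the sequence $\zeta^h:=T^h(b\delta/h)$ is bounded, so we may suppose that it has a limit $(\zeta,\mu)$. Theorem 4.1(i) and $k>0$ give $\mu(S)=0$.

Take $\psi\in C_c^\infty(S)$ equal to $1$ near $\operatorname{supp}\chi$. By Lemma 4.4 with $\varphi=\psi/b$, the sequence $T^h(\psi\delta/h)$ converges strongly. Consequently,

(5.3) $\quad(\delta,v^h)=o(h)\quad$ if $v^h\in V^h$, $\ \operatorname{supp}v^h\subset\{\psi=1\}$ and $v^h\to0$ weakly in $V$.

*Effect of Step 1.* Taking $v^h=hP(\chi^2P\delta)$ in (5.3) gives $\|\chi P\delta\|\to0$. Hence $\chi Pr^h\to\chi\bar r$ in $L^2$, and by (4.3) the projection $\Pi$ in Step 1 contributes $o(h)$ to $\|b(r_1-r^h)\|_h$.

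Now let $v^h$ be any bounded sequence in $V^h$, and set $u:=\chi bv^h$. Then

$$(b\chi(P-1)r^h,v^h)=(\delta,Pu-Iu)+(\delta,Iu-u)+(\bar r,(P-1)u).$$

The first term is $o(h)$ by (5.1) and (5.3), and the second is $o(h)$ by (4.2). By (5.1), the functions $h^{-1}(P-1)u$ are bounded in $L^2$ and tend weakly to zero, so the third term is also $o(h)$. Therefore

(5.4) $\quad\|b(r_1-r^h)\|_h=o(h).$

*Effect of Step 2.* Write $r_2-r_1=\pi+\pi'$, where $\pi:=r_2-p_B$ and $\pi':=p_B-r_1$ on each modified cube $B$, and both vanish elsewhere. Since $r_1-\bar r\to0$ in $L^2$ on the union of these cubes, we have $\|\pi'\|\to0$. Hence $\|b\pi'\|_h=o(h)$, by (4.3).

The gradients of the pattern potentials, evaluated at $x/h$, form a field $\tau$ supported in $D$ such that

$$(\pi,v)=h(\tau,\nabla v),\quad\forall v\in V^h,\qquad\int_B|\tau|^2dx=|B|e_L^+(p_B).$$

Subtract from $\tau$ its means over the cubes, and call the result $\tau_0$. Then $\tau_0\to0$ weakly in $L^2$, and $\|\tau-\tau_0\|^2\le C\varepsilon_L$ by Theorem 3.1. Let $u^h$ be the image under $T^h$ of the functional $v\mapsto(b\tau_0,\nabla v)$. Then $u^h\to0$ weakly in $V$. By (4.2) and (5.4),

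(5.5) $\quad\limsup\big\|\nabla\big(T^h(b(r_2-\bar r)/h)-\zeta^h-u^h\big)\big\|\le C\varepsilon_L^{1/2}.$

Test the equation for $u^h$ with $I(\varphi u^h)$, where $0\le\varphi\in C^1(\bar\Omega)$, and apply the Cauchy–Schwarz inequality. With (3.7) and the continuity of $e$, this gives

$$\limsup\int\varphi|\nabla u^h|^2dx\le\limsup\int\varphi b^2|\tau_0|^2dx\le\int_D\varphi b^2\big(e(\bar r)+C\varepsilon_L\big)dx.$$

In particular, $\nabla u^h\to0$ in $L^2$ outside any neighborhood of $\bar D$. On the other hand, $\nabla\zeta^h$ converges strongly on compact subsets of $S$. The cross term in $\mathcal Q(\zeta^h+u^h)$ therefore tends to zero. Since $k>0$ on $S$,

$$\mathcal Q(\zeta^h+u^h)\le\mathcal Q(\zeta^h)+\int_DKe(\bar r)\,dx+C\varepsilon_L+o(1).$$

Also, (4.4) applies to $r_2-r^h$. From (4.6) and (5.5) we conclude that

$$G^h(r_2)\le G^h(r^h)+h^2\Big\{\tfrac12\int_DKe(\bar r)\,dx+C\varepsilon_L^{1/2}+o(1)\Big\}.$$

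*Effect of Step 3.* Outside $S$, the controls $r_2$ converge weakly to a $\{0,1\}$-valued function, hence strongly in $L^1$. Each modified cube contains at most one fractional element, and these cubes exhaust $D$. Thus $\limsup m(r_2)\le CL^{-d}+|S\setminus D|$. Now (4.8) gives (5.2), since $Ke(\bar r)\ge0$ on $S$ and $e(\bar r)=0$ a.e. outside $S$. ∎

We can now prove the main result.

**Theorem 5.2** Under Assumptions 2.1-2, in either of Cases (a) and (b),

(5.6) $\quad\displaystyle c_W^h=c_R^h+\frac{h^2}2\int_\Omega K\,e(\bar r)\,dx+o(h^2).$

The integral is positive if and only if $\bar r\notin Z$ on a set of positive measure. Moreover, let $w^h$ be optimal in $W^h$, and suppose that $h^{-1}(y_{w^h}^h-\bar y^h)$ has the limit $(\zeta,\mu)$ along a subsequence. Then $\mu=b^2e(\bar r)\,dx$ on $S$.

**Proof.** We have $c_W^h\le\mathbb EG^h(w^h)$ in Theorem 5.1. Letting $L\to\infty$ and $|S\setminus D|\to0$ gives the upper bound.

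Now let $w^h$ be optimal in $W^h$. By Lemmas 4.2 and 4.3, every subsequence has a further subsequence to which Theorem 4.1 applies. Along it,

$$\liminf h^{-2}(c_W^h-c_R^h)\ge\tfrac12\int_Sk\,d\mu\ge\tfrac12\int_Skb^2e(\bar r)\,dx.$$

This proves (5.6) and forces equality in both inequalities. Since $k>0$ on $S$, the assertion on $\mu$ follows. The positivity criterion follows from (3.10). ∎

**Remark.** Assumption 2.2(i) forces $K>0$ on $S$. Problems with $S\neq\emptyset$ and $K=0$, such as $L^2$ tracking with an additive control, are therefore not covered. We have not treated state constraints or other finite element meshes; on other meshes, Lemma 4.1 would have to be reexamined. We have no closed formula for $e$ at a general density, but (3.7) approximates it uniformly by finite minimization problems.

## 6 Examples

**Example 1.** Let $\phi\in C(\bar\Omega)$ be arbitrary, and consider

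$$-\Delta y=r-\phi,\qquad G(r)=\tfrac12\|\nabla y\|^2.$$

Here $b=-1$, $s=0$ and $K=1$. Assumption 2.2(i) follows from convexity, and (iii) from Proposition 2.1. So (5.6) holds with no further hypothesis.

If $\phi$ is a constant $p\in(0,1)$, then $\bar r=p$ and the gap is $\frac12e(p)h^2+o(h^2)$. In Case (b), it is $h^2/2304+o(h^2)$ for $p=1/4$, and $o(h^2)$ for $p=1/2$. With exact states on the same mesh, the gap for $p=1/2$ has exact order $h^2$. Computing the states on the control mesh can thus hide the whole leading cost of rounding.

**Example 2.** Let $-\Delta y=r$ and $G(r)=\int_\Omega r(y-\phi)\,dx$, with $\phi\in C^3(\bar\Omega)$. Here $\nu=0$, $b=-1$, $s=1$ and $K=2$. Since $G(r)=\|\nabla y\|^2-(\phi,r)$, the assumptions hold as in Example 1. Joint dependence on the state and control thus produces the same law without a gradient term in the integrand.

**Example 3.** Consider Example 1 of [7], in Case (b). There

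$$\bar y=8x_1x_2(1-x_1)(1-x_2),\qquad\bar w=\min(1,-1+1.5(x_1+x_2)),$$

the control set is $U=\{-1\}\cup[0,1]$, and the state equation and cost are

$$-\Delta(y-\bar y)+\tfrac13(y^3-\bar y^3)+2(y-\bar y)+(w-\bar w)y=0,$$

$$\int_\Omega\big\{\tfrac12|\nabla(y-\bar y)|^2+\tfrac12(y-\bar y)^2+1-w^2\big\}dx.$$

We first reduce $U$ to $\{-1,1\}$. This does not change $c_R^h$, since the equation is affine in $w$. If a classical control $w$ has discrete cost $O(h^2)$, replace its values in $[0,1]$ by $1$. The change is at most $1-w^2$ pointwise, so it is $O(h^2)$ in $L^1$ and $O(h^{4/3})$ in $L^{3/2}\subset V^*$. The cost therefore increases by at most $O(h^{7/3})$.

With $w=2r-1$, we have

$$\bar r=\min\big(1,\tfrac34(x_1+x_2)\big),\qquad\bar z=0,\qquad s=0,\qquad b=2\bar y,\qquad K=4\bar y^2.$$

Assumptions 2.1-2 hold with $S=\{x\in\Omega:x_1+x_2<4/3\}$.

The discrete relaxed cost is at least $\frac12\|\nabla(\bar y-\mathcal R\bar y)\|^2$, and the control $\Pi\bar r$ attains this value up to $o(h^2)$. Since $\mathcal R\bar y-I\bar y=O(h^2)$ in $V$, an elementwise Taylor expansion gives

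$$h^{-2}\|\nabla(\bar y-\mathcal R\bar y)\|^2\to\int_\Omega\Big\{\frac{\bar y_{11}^2+\bar y_{22}^2}{12}+\frac{\bar y_{12}^2}3+\frac{\bar y_{12}\Delta\bar y}6\Big\}dx=\frac{64}{45}+\frac{64}{27}=\frac{512}{135}.$$

Consequently,

(6.1) $\quad\displaystyle c_R^h=\frac{256}{135}h^2+o(h^2),\qquad c_W^h=\Big\{\frac{256}{135}+2\int_S\bar y^2\,e\big(\tfrac34(x_1+x_2)\big)dx\Big\}h^2+o(h^2),$

and the integral is positive. For $h=1/80$ the leading term of $c_R^h$ is $2.963\cdot10^{-4}$, in agreement with the computed cost $2.966\cdot10^{-4}$ reported in [7].

## References

[1] Alberti, G., Choksi, R., and Otto, F., Uniform energy distribution for an isoperimetric problem with long-range interactions, J. Amer. Math. Soc., Vol. 22, pp. 569-605, 2009.

[2] Arada, N., Casas, E., and Tröltzsch, F., Error estimates for the numerical approximation of a semilinear elliptic control problem, Comput. Optim. Appl., Vol. 23, pp. 201-229, 2002.

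[3] Armstrong, S., and Serfaty, S., Local laws and rigidity for Coulomb gases at any temperature, Ann. Probab., Vol. 49, pp. 46-121, 2021.

[4] Beck, J., Irregularities of distribution. I, Acta Math., Vol. 159, pp. 1-49, 1987.

[5] Caffarelli, L. A., The obstacle problem revisited, J. Fourier Anal. Appl., Vol. 4, pp. 383-402, 1998.

[6] Casas, E., and Mateos, M., Uniform convergence of the FEM. Applications to state constrained control problems, Comput. Appl. Math., Vol. 21, pp. 67-100, 2002.

[7] Chryssoverghi, I., Coletsos, J., Geiser, J., and Kokkinis, B., Discretization-optimization methods for nonlinear elliptic relaxed optimal control problems with state constraints, preprint.

[8] Deville, J.-C., and Tillé, Y., Unequal probability sampling without replacement through a splitting method, Biometrika, Vol. 85, pp. 89-101, 1998.

[9] Goh, B. S., Necessary conditions for singular extremals involving multiple control variables, SIAM J. Control, Vol. 4, pp. 716-731, 1966.

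[10] Hante, F. M., and Sager, S., Relaxation methods for mixed-integer optimal control of partial differential equations, Comput. Optim. Appl., Vol. 55, pp. 197-225, 2013.

[11] Kelley, H. J., A second variation test for singular extremals, AIAA J., Vol. 2, pp. 1380-1382, 1964.

[12] Manns, P., and Kirches, C., Multidimensional sum-up rounding for elliptic control systems, SIAM J. Numer. Anal., Vol. 58, pp. 3427-3447, 2020.

[13] Oganesyan, L. A., and Rukhovets, L. A., Study of the rate of convergence of variational difference schemes for second-order elliptic equations in a two-dimensional field with a smooth boundary, USSR Comput. Math. Math. Phys., Vol. 9, pp. 158-183, 1969.

[14] Sager, S., Bock, H. G., and Diehl, M., The integer approximation error in mixed-integer optimal control, Math. Program., Vol. 133, pp. 1-23, 2012.

[15] Sandier, E., and Serfaty, S., From the Ginzburg-Landau model to vortex lattice problems, Comm. Math. Phys., Vol. 313, pp. 635-743, 2012.

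[16] Savaré, G., On the regularity of the positive part of functions, Nonlinear Anal., Vol. 27, pp. 1055-1074, 1996.

[17] Schmaltz, C., Gwosdek, P., Bruhn, A., and Weickert, J., Electrostatic halftoning, Comput. Graph. Forum, Vol. 29, pp. 2313-2327, 2010.

[18] Srinivasan, A., Distributions on level-sets with applications to approximation algorithms, Proc. 42nd IEEE Symp. on Foundations of Computer Science, pp. 588-597, 2001.

[19] Teitel, S., and Jayaprakash, C., Josephson-junction arrays in transverse magnetic fields, Phys. Rev. Lett., Vol. 51, pp. 1999-2002, 1983.

[20] Vallat, A., and Beck, H., Classical frustrated XY model: continuity of the ground-state energy as a function of the frustration, Phys. Rev. Lett., Vol. 68, pp. 3096-3099, 1992.
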